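# Stationary Points for the Price of One Mini-Batch: Optimal Sampling for Non-Convex Linear Prediction and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating one gradient of a finite sum to accuracy $\epsilon$ takes about $\epsilon^{-2}$ sampled components. Finding an $\epsilon$-stationary point of a non-convex sum takes $\epsilon^{-4}$ components with stochastic gradient descent and $\epsilon^{-3}$ with variance reduction. We show that for non-convex linear prediction the whole optimization needs only $\widetilde O(\epsilon^{-2})$ components, read without replacement. This is optimal up to logarithms. It does not depend on the number of components, the dimension $d$, or the norm of the predictor. The algorithm runs in time $\widetilde O(d\epsilon^{-2}+\epsilon^{-4})$, which in high dimension is nearly linear in the data it reads. The same sample bound holds in polynomial time for second-order stationary points. It also holds for first-order stationary points of every Lipschitz finite sum whose Hessian has bounded trace. For arbitrary smooth components we obtain $\widetilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$.

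## 1 Introduction

This paper asks how much of a data set must be read in order to solve the possibly non-convex problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\tag{1}$$

to stationarity, that is, to find $x$ with $\|\nabla f(x)\|\le\epsilon$. Our main interest is *linear prediction*,

$$f_i(x)=h_i(a_i^\top x),\tag{2}$$

with non-convex losses $h_i$. Examples are classification with the sigmoid loss, robust regression with Tukey's loss, and the training of a single neuron.

Zhou, Yuan and Feng [1] studied hybrid stochastic gradient descent (HSGD) [2], which uses growing mini-batches, under without-replacement sampling (WoRS). They sought guarantees independent of $n$, so that less than one pass suffices. For non-convex problems they state a bound of order $\epsilon^{-4}$ (their $\epsilon$ is our $\epsilon^2$). They also give sharper bounds for (2) with strongly convex losses. Whether linear structure helps without convexity is not addressed there.

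**Motivation.** Three obstacles separate the known bounds from the $\epsilon^{-2}$ samples needed to estimate a single gradient.

First, fresh samples are expensive. SGD uses $\epsilon^{-4}$ of them [3], and variance reduction uses $\epsilon^{-3}$ [4, 5]. On general problems the latter is optimal among methods that use each sample in only one round [6].

Second, reusing a batch leads to overfitting, even under (2). Take $a_i=(e_0+e_i)/\sqrt2$ and $h(u)=\sqrt{1+(u-1)^2}$. For any set $S$ of $N\le n/2$ indices, the point $x_S=\sqrt2\sum_{i\in S}e_i$ satisfies

$$\nabla f_i(x_S)=0\ \ (i\in S),\qquad \|\nabla f(x_S)\|\ge\tfrac14,\qquad\|x_S\|=\sqrt{2N}.\tag{3}$$

Uniform convergence of gradients must therefore pay polynomially in the dimension [8] or in the radius of the search region [9]. The variance lemma of [1] does not help, since its proof holds the evaluation point fixed.

Third, the known route to $\widetilde O(\epsilon^{-2})$ samples, the recursive regularization of [10], is analyzed only for convex problems.

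**Summary of contributions.** We close the gap for linear prediction with an efficient algorithm, and we extend the result well beyond that class. Table 1 compares the bounds.

- *Linear prediction.* Reading $\widetilde O(\epsilon^{-2})$ components suffices, with running time $\widetilde O(d\epsilon^{-2}+\epsilon^{-4})$ (Theorem 3). The same order suffices for second-order stationarity in polynomial time (Theorem 4). No algorithm can do with $o(\epsilon^{-2})$ components (Theorem 5).
- *Bounded Hessian trace.* The rate $\widetilde O(\epsilon^{-2})$ holds whenever the components are Lipschitz and $\operatorname{tr}\nabla^2f$ is bounded (Theorem 1). The components need not be smooth.
- *Arbitrary smooth components.* Under the smoothness and variance assumptions of [1], $\widetilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ components suffice (Theorem 2). This is optimal for $d\le1/\epsilon$.

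Table 1: Number of components read to reach $\|\nabla f\|\le\epsilon$ in polynomial time. Logarithms and problem constants are omitted. Earlier bounds assume smooth components, and $R$ is the radius of the search region.

| | General smooth | Bounded Hessian trace | Linear prediction |
|---|---|---|---|
| SGD [3]; HSGD, as stated in [1] | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Variance reduction [4, 5] | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Uniform convergence [8, 9] | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ | $\min\{d,R^2\}\epsilon^{-2}$ |
| Private descent, as stated in [11] | — | — | $\epsilon^{-5/2}$ |
| **This paper** | $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Lower bound | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

**Related work.** The closest results for (2) come from private optimization. At a constant privacy level, the dimension-free rate stated by Arora et al. [11] corresponds to $\epsilon^{-5/2}$ samples. Lowy et al. [12] lower the exponent to $7/3$, using a warm start that is not polynomial time. Both pass from the sample to the population through a uniform convergence bound, which [11] describes as polylogarithmic in the radius. By (3), no dimension-free bound of that form holds for all of (2), so switching off their privacy noise does not yield our rate. Chen et al. [7] prove lower bounds that survive sample reuse, for general losses in high dimension.

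Our estimation tool comes from adaptive data analysis [13]. Differential privacy answers $k$ adaptive mean queries to accuracy $\alpha$ from $\widetilde O(\sqrt k/\alpha^2)$ samples [14], and Zhou et al. [19] applied this approach to stationarity. Gribelyuk et al. [16] recently improved the bound to $\widetilde O(\alpha^{-2}+\sqrt k/\alpha)$, matching [15]. The sample bound in Lemma 1 is theirs, as is the use of clipped likelihood ratios as reference weights. We include a full proof because we need an explicit running time and failure probability. The proof also uses learning from disagreements [17] and charging only for non-null test outcomes [18].

Random-direction descent is classical [20]. Its dependence on the effective rank of the Hessian was observed in [21], and was used in [22] for private *empirical* stationarity. We also borrow the comparison step of [23], randomized Hadamard directions [24], dyadic gradient differences [5, 11], and Gaussian sketches for detecting negative eigenvalues [25]. The new results are Theorems 1–4. Theorem 5 is a standard two-point argument; see also [10, 11].

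## 2 Preliminaries

All norms are Euclidean. For $q:[n]\to\mathbb R$ write $Pq=\frac1n\sum_iq(i)$. We write $[z]_B$ for $z$ clipped to $[-B,B]$, and we set $\operatorname{sign}(0)=1$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz.

**Assumption 1** (Bounded gap). *All algorithms start at $x^0=0$, and $f(0)-\inf f\le\Delta$.*

**Definition 1.** *An algorithm reads $N$ components if it accesses at most $N$ distinct functions $f_i$. It may evaluate them repeatedly.*

**Definition 2.** *A call to the incremental first-order oracle (IFO) at $(i,x)$ yields $f_i(x)$ and $\nabla f_i(x)$.*

For linear prediction with a known loss, one IFO call per component read is enough (Corollary 1).

Our algorithms use independent uniform indices, which a WoRS stream supplies as follows. After $m$ components have been read, repeat a uniformly chosen one of them with probability $m/n$. Otherwise read the next component of the shuffled data. Thus $N$ independent indices use a prefix of length at most $N$ of a single shuffled pass.

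The problem constants are known to the algorithms, and $0<\epsilon\le G$ throughout, where $G$ is the gradient bound in each theorem. The notation $\widetilde O$ hides polylogarithmic factors in these constants, in $1/\epsilon$, and in the inverse failure probability. It never hides a dependence on $n$. It hides $\log d$ only in Theorem 2 and in running times. Time counts real arithmetic operations, scalar random draws, and evaluations of the losses and their derivatives.

## 3 General Analysis for Descent with a Reused Batch

### 3.1 A key lemma

Our optimizers use the sampled data only through scalar queries. An optimizer submits a function $q:[n]\to[-1,1]$ and receives an estimate of $Pq$. It chooses each query from the earlier answers and its own random coins.

Algorithm 1 answers such queries. It keeps logarithmically many batches and reweights each one so that it agrees with the next. Disagreements become geometrically rarer along this chain, so the last batch remains almost independent of the queries.

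---

**Algorithm 1** Reweighted batch estimator

**Input:** number of queries $k$, accuracy $\alpha\in(0,1]$, failure probability $\beta\in(0,1)$. Set

$$J=\max\{1,\lceil\log_4k\rceil\},\quad \eta=\frac{\alpha}{7J},\quad\Lambda=\ln\frac{40kJ}{\eta\beta},\quad s=\Big\lceil2^{12}\Lambda^2\Big(\frac1{\eta^2}+\frac{\sqrt k}{\eta}\Big)\Big\rceil,$$

$$c_j=4^{J-j}\ \ (0\le j\le J),\qquad\gamma_j=\frac{128\Lambda^2\sqrt{c_{j-1}}}{s\eta}\ \ (1\le j\le J+1).$$

Draw independent batches $S_1,\dots,S_{J+1}$, each of $s$ independent uniform indices. Let $P_j$ denote the average over $S_j$. Initialize the weight functions $w_1,\dots,w_J\equiv1$. Each $\xi$ below is a fresh Laplace variable of scale $\eta/\Lambda$.

**On query $q$:** set $\phi_{J+1}=q$. For $j=J,\dots,1$:

1. Compute $U=P_j(w_j\phi_{j+1})-P_{j+1}\phi_{j+1}+\xi$. The outcome of this *test* is $o=\operatorname{sign}(U)$ if $|U|>3\eta$, and $o=0$ otherwise.
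2. If $o\ne0$, replace $w_j$ by $w_j-\frac\eta4o\,\phi_{j+1}$, clipped pointwise to $[e^{-2\gamma_j},e^{2\gamma_j}]$. If $w_j$ has now been updated $c_j$ times in total, halt and answer $0$ from now on. Otherwise return to step 1.
3. If $o=0$, set $\phi_j=w_j\phi_{j+1}$.

**Output:** $P_1\phi_1+\xi$, rounded to the nearest multiple of $\eta$.

---

The weights are defined on all of $[n]$ for the analysis, but they are stored only at the sampled indices.

**Lemma 1** (cf. [16]). *For any adaptive optimizer, with probability at least $1-\beta$ all $k$ answers of Algorithm 1 are within $\alpha$ of the true means. The algorithm draws*

$$N=(J+1)s=O\Big(\Lambda^2\Big(\frac{J^3}{\alpha^2}+\frac{J^2\sqrt k}{\alpha}\Big)\Big)$$

*indices. It evaluates each query once per index and uses $O(kJN)$ further operations.*

The proof is in Appendix A. By rescaling, $k$ queries bounded by $M\ge\alpha$ can be answered to accuracy $\alpha$ by reading

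$$\widetilde O\big(M^2/\alpha^2+M\sqrt k/\alpha\big)\tag{4}$$

components. Several copies with independent batches may run together, since each copy can regard the others as part of the optimizer.

By (4), about $\epsilon^{-2}$ adaptive scalar queries of accuracy $\epsilon$ cost no more than one. Gradient descent exceeds this budget by a factor of $d$. Our task is to reach stationarity with $\widetilde O(\epsilon^{-2})$ *scalars in total*, each a mean of terms of size $\widetilde O(G)$.

### 3.2 Functions with bounded Hessian trace

Given $x^t$, draw $\theta_t\sim\mathcal N(0,I)$. Use Algorithm 1 to obtain an estimate $y_t$ of $\frac1{2\sigma}[f(x^t+\sigma\theta_t)-f(x^t-\sigma\theta_t)]$, and move to

$$x^{t+1}=x^t-\sigma\operatorname{sign}(y_t)\,\theta_t.\tag{5}$$

The output $x^a$ is drawn uniformly from $x^0,\dots,x^{T-1}$.

**Theorem 1.** *Suppose each $f_i$ is $G$-Lipschitz, $f$ is twice continuously differentiable, and $|\operatorname{tr}\nabla^2f(x)|\le\tau$ for all $x$. With the parameters of Appendix B.1, iteration (5) achieves $\mathbb E\|\nabla f(x^a)\|\le\epsilon$. It runs in polynomial time, uses only function values, and reads*

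$$\widetilde O\Big(\frac{G^2+G\sqrt{\tau\Delta}}{\epsilon^2}\Big)$$

*components.*

The proof is in Appendix B.1. Only the trace of the *average* Hessian is restricted, and its eigenvectors may vary arbitrarily with $x$.

As an example, consider training the hidden layer of a network, $f_i(W)=h_i\big(\sum_rv_r\psi(w_r^\top a_i)\big)$, with $\|a_i\|\le1$. Suppose $h_i$ and $\psi$ are $C^2$, with first and second derivatives bounded by $1$. Direct differentiation gives $G=\|v\|_2$ and $\tau=\|v\|_2^2+\|v\|_1$. Neither the input dimension nor the width enters, except through these norms.

### 3.3 Arbitrary smooth functions

For general $\ell$-smooth components the trace can be as large as $d\ell$. In that case it is better to estimate whole gradients, using differences on dyadic time scales.

**Theorem 2.** *Suppose each $f_i$ is $\ell$-smooth, $\|\nabla f_i(x)-\nabla f(x)\|\le G$ for all $i$ and $x$, and $\epsilon\le\ell\Delta/G$. A polynomial-time algorithm finds $x$ with $\|\nabla f(x)\|\le\epsilon$, with probability at least $1-\beta$, by reading*

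$$\widetilde O\Big(\frac{G^2}{\epsilon^2}+\frac{\sqrt{dG\ell\Delta}}{\epsilon^{3/2}}\Big)$$

*components.*

The proof is in Appendix B.2. For fixed $G,\ell,\Delta$, this improves on $\min\{d\epsilon^{-2},\epsilon^{-3}\}$ throughout the range $1\ll d\ll\epsilon^{-3}$. At $d=1/\epsilon$ both earlier bounds equal $\epsilon^{-3}$, while ours is $\epsilon^{-2}$.

## 4 Analysis for Linearly Structured Problems

We now turn to (2), under the following normalization.

**Assumption 2.** *For every $i$, $\|a_i\|\le1$, $|h_i'|\le G$, and $h_i'$ is $\ell$-Lipschitz.*

**First-order stationarity.** Pad the features with zeros so that $d$ is a power of two. A *random Hadamard frame* is the set of columns of a $\pm1$ Walsh–Hadamard matrix whose rows are multiplied by independent random signs. Each column is uniform on $\{\pm1\}^d$. The columns are orthogonal, and the average of $\theta\theta^\top$ over them is $I$.

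---

**Algorithm 2** Random-direction descent with a reused batch

**Input:** $T$, $B$, $L$. Draw one random Hadamard frame.

**For** $t=0,\dots,T-1$:

1. Choose a column $\theta_t$ of the frame uniformly at random.
2. Obtain from Algorithm 1 an estimate $y_t$ of the mean of $q_t(i)=h_i'(a_i^\top x^t)\,[a_i^\top\theta_t]_B$.
3. Set $x^{t+1}=x^t-y_t\theta_t/L$.

**Output:** $x^a$, drawn uniformly from $x^0,\dots,x^{T-1}$.

---

**Theorem 3.** *Under Assumption 2, and with the parameters of Appendix C.1, Algorithm 2 achieves $\mathbb E\|\nabla f(x^a)\|^2\le\epsilon^2$. It reads*

$$N=\widetilde O\Big(\frac{G^2+G\sqrt{\ell\Delta}}{\epsilon^2}\Big)$$

*components and runs in time $\widetilde O\big(N(d+\ell\Delta/\epsilon^2)\big)$.*

The proof is in Appendix C.1. Like HSGD, the method uses a constant step size and, up to logarithms, as many iterations as full gradient descent. When $\ell\Delta=O(G^2)$, however, the whole run reads only about as much data as one $\epsilon$-accurate mini-batch. For $d\ge\ell\Delta/\epsilon^2$ its running time is nearly linear in the $Nd$ numbers it reads.

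**Corollary 1.** *Suppose in addition that $f_i(x)=h(a_i^\top x)$ for a known $h$ with $h'(0)\ne0$. Then the IFO complexity of reaching $\mathbb E\|\nabla f(x^a)\|^2\le\epsilon^2$ is $\widetilde O\big((G^2+G\sqrt{\ell\Delta})/\epsilon^2\big)$.*

Indeed, one call at the origin returns $h'(0)a_i$ and so reveals the whole component. This is the linear model of [1] with convexity removed. It includes margin losses such as the sigmoid loss, with the label absorbed into $a_i$.

**Second-order stationarity.** Strict saddle points can be avoided at an additional cost of lower order in $1/\epsilon$.

**Theorem 4.** *Under Assumption 2, suppose each $h_i''$ is $\rho$-Lipschitz and $\epsilon\le\ell^2/\rho$. A polynomial-time algorithm finds, with probability at least $1-\beta$, a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$. It reads*

$$\widetilde O\Big(\frac{G^2+G\sqrt{\ell\Delta}}{\epsilon^2}+\frac{\ell^2\sqrt\Delta}{\rho^{3/4}\epsilon^{7/4}}+\frac{\ell^2}{\rho\epsilon}\Big)$$

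*components.*

The proof is in Appendix C.2.

**Optimality.** The next bound holds even for algorithms that choose their indices freely and have unlimited time.

**Theorem 5.** *Let $\epsilon\le G/24$ and $\Delta\ge9\epsilon^2/\ell$, and let $n\ge G/\epsilon$ be even. Suppose an algorithm reads $N$ components and, on every problem satisfying Assumptions 1 and 2, finds an $\epsilon$-stationary point with probability at least $2/3$. Then $N\ge\min\{n/8,\ G^2/(1200\epsilon^2)\}$.*

The proof is in Appendix C.3. The hard instances are one-dimensional. They also satisfy the assumptions on the functions in Corollary 1, in Theorem 1 with $\tau=\ell$, and in Theorem 2. For large $n$, the dependence on $\epsilon$ in Theorems 1, 3 and 4 is therefore optimal up to logarithms.

## 5 Conclusion

For non-convex linear prediction, and more generally under a bound on the Hessian trace, a stationary point can be computed efficiently from essentially the data needed to estimate one gradient.

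The results have limits. They concern unconstrained problems, and the batch must be stored. For black-box components they reduce the number of components read, not the number of evaluations. The constants and logarithms are large, and we make no claim about practical speed. We do not know whether an efficient algorithm can remove the term $G\sqrt{\ell\Delta}/\epsilon^2$ when $\ell\Delta\gg G^2$.

## A Proof of Lemma 1

Condition on the optimizer's coins. Let the *transcript* $\Pi$ be the sequence of all test outcomes and answers. It takes countably many values. It determines every query, weight and $\phi_j$ as a function on all of $[n]$.

Put $\delta_0=e^{-\Lambda}$. Since $k\le c_0\le4k$, the choice of $s$ gives

$$\gamma_1\le\tfrac1{16},\qquad\gamma_{j+1}=\tfrac12\gamma_j,\qquad\gamma_j\le\tfrac1{32}\eta\sqrt{c_{j-1}}.\tag{6}$$

In particular $\sum_j2\gamma_j\le1/4$. Hence $|\phi_{j+1}|\le2$, and $|w\phi_{j+1}|\le2$ for any $w$ with values in $[e^{-2\gamma_j},e^{2\gamma_j}]$. A run has at most $kJ+k+\sum_{j\ge1}c_j\le4kJ$ noisy steps.

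We first show that a single sampled index has little influence on the transcript.

**Lemma 2.** *Let $p,p'$ be the laws of $\Pi$ for two fixed collections of batches that differ in one entry of $S_j$. Then $\sum_\Pi\big(p(\Pi)-e^{\gamma_j}p'(\Pi)\big)_+\le\delta_0$.*

*Proof.* Given the preceding transcript, a step that does not involve $S_j$ has the same law in both cases. In a step that involves $S_j$, the quantity to which noise is added changes by at most $4/s$. The outcome probabilities then change by a factor within $e^{\pm\kappa}$, where $\kappa=4\Lambda/(s\eta)$.

Call the outcome of such a step *charged* if it is an answer or a nonzero test outcome. The batch $S_j$ is used only by the tests at levels $j$ and $j-1$, where level $0$ means the answers. So a transcript has at most $2c_{j-1}$ charged outcomes. Set

$$\lambda=\frac1{16\kappa\sqrt{c_{j-1}}}=\frac{2\Lambda}{\gamma_j}\ge1,\qquad\omega=16\lambda^2\kappa^2=\frac1{16c_{j-1}}.$$

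Consider one step involving $S_j$, with outcome laws $\pi$ and $\pi'$. Let $b$ be the $\pi$-probability of a charged outcome, and let $z=\pi'/\pi-1$. Then $\mathbb E_\pi z=0$ and $|z|\le2\kappa\le1/(8\lambda)$.

There is at most one uncharged outcome $o$. For it, $\mathbb E_\pi z=0$ gives $\pi(o)|z(o)|\le2\kappa b$. Hence $\mathbb E_\pi z^2\le4\kappa^2b+4\kappa^2b=8\kappa^2b$.

On $|z|\le1/(8\lambda)$, the second derivative of $(1+z)^{-\lambda}$ is at most $2\lambda^2(8/7)^3\le3\lambda^2$. Taylor's theorem gives $\mathbb E_\pi(\pi/\pi')^\lambda\le1+12\lambda^2\kappa^2b$. Since $\lambda\kappa\le1/16$ and $\omega\le1/16$,

$$\mathbb E_\pi\big[(\pi/\pi')^\lambda e^{-\omega\mathbf 1\{\text{charged}\}}\big]\le1+12\lambda^2\kappa^2b-(1-e^{-\omega})e^{-\lambda\kappa}b\le1.$$

Applying this successively to all steps yields $\mathbb E_p(p/p')^\lambda\le e^{2c_{j-1}\omega}=e^{1/8}$. By Markov's inequality, $\Pr_p(p/p'>e^{\gamma_j})\le e^{1/8-2\Lambda}\le\delta_0$. This probability bounds the sum in the statement. ∎

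Next we show that in hindsight a single reweighting of $S_j$ agrees with $S_{j+1}$ on every query. Write $S_j=(z_{j,1},\dots,z_{j,s})$.

**Lemma 3.** *With probability at least $1-36kJ\delta_0/\eta$, there are numbers $w^*_{j,i}\in[e^{-2\gamma_j},e^{2\gamma_j}]$ such that, for every query $q$ and every function $\phi_{j+1}$ arising in the run,*

$$\Big|\frac1s\sum_{i=1}^sw^*_{j,i}\phi_{j+1}(z_{j,i})-P_{j+1}\phi_{j+1}\Big|\le\eta\quad(1\le j\le J),\qquad|P_{J+1}q-Pq|\le\eta.\tag{7}$$

*Proof.* Reveal $\Pi$ first. Then reveal the sampled indices one at a time, taking the batches in the order $S_{J+1},\dots,S_1$. Let $\mu_{j,i}$ be the conditional law of $z_{j,i}$ given everything revealed before it. Let $r_{j,i}(z)$ be $n\mu_{j,i}(z)$ clipped to $[e^{-\gamma_j},e^{\gamma_j}]$, and put

$$e_{j,i}=\sum_{z\in[n]}\big|\mu_{j,i}(z)-r_{j,i}(z)/n\big|.$$

We claim that $\mathbb Ee_{j,i}\le2\delta_0$. Let $V$ be the information revealed before $z_{j,i}$. Let $p_z$ be its law given $z_{j,i}=z$, and let $\bar p=\frac1n\sum_zp_z$. The other indices are independent of $z_{j,i}$. So Lemma 2 and the convexity of $(\cdot)_+$ give

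$$\sum_V(p_z-e^{\gamma_j}\bar p)_+\le\delta_0,\qquad\sum_V(\bar p-e^{\gamma_j}p_z)_+\le\delta_0.$$

By Bayes' rule $n\mu_{j,i}(z)=p_z(V)/\bar p(V)$. Therefore

$$\mathbb Ee_{j,i}=\frac1n\sum_z\sum_V\big[(p_z-e^{\gamma_j}\bar p)_++(e^{-\gamma_j}\bar p-p_z)_+\big]\le2\delta_0.$$

By Markov's inequality, $\frac1s\sum_ie_{j,i}\le\eta/8$ for all $j$, except with probability at most $16(J+1)\delta_0/\eta\le32J\delta_0/\eta$.

Define

$$\bar r_j=\frac1s\sum_ir_{j,i},\qquad w^*_{j,i}=\frac{\bar r_{j+1}(z_{j,i})}{r_{j,i}(z_{j,i})}.$$

These weights lie in the required interval. Fix a level $j$ and a query number. Let $\phi$ be the corresponding $\phi_{j+1}$, or $0$ if the run does not reach it. The function $\phi$ is known once $\Pi$ is revealed, and $\bar r_{j+1}$ is known before any entry of $S_j$ is revealed. Consequently:

- the conditional mean of $\phi(z_{j+1,i})$ is within $2e_{j+1,i}$ of $P(r_{j+1,i}\phi)$;
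- the conditional mean of $w^*_{j,i}\phi(z_{j,i})$ is within $2e_{j,i}$ of $P(\bar r_{j+1}\phi)$.

All these terms lie in $[-2,2]$. By the Azuma–Hoeffding inequality, each of the two averages over $i$ is within $\eta/4$ of the average of its conditional means, except with probability $2e^{-s\eta^2/128}\le2\delta_0$. There are at most $2kJ$ such averages.

Outside these failure events, both averages are within $\eta/2$ of $P(\bar r_{j+1}\phi)$. This proves the first part of (7). Taking $j=J$ and $\phi=q$, we also get

$$|P_{J+1}q-Pq|\le\eta/2+(e^{\gamma_{J+1}}-1)\le\eta,$$

by (6) and $c_J=1$. The total failure probability is at most $32J\delta_0/\eta+4kJ\delta_0\le36kJ\delta_0/\eta$. ∎

*Proof of Lemma 1.* All Laplace variables have magnitude at most $\eta$, except with probability $4kJ\delta_0$. This event and (7) hold together with probability at least $1-40kJ\delta_0/\eta=1-\beta$. Assume both.

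Fix $j$ and let $\Psi=\frac1s\sum_i(w_j(z_{j,i})-w^*_{j,i})^2$. Initially $\Psi\le(e^{2\gamma_j}-1)^2\le16\gamma_j^2$. A nonzero outcome $o$ implies $o\,[P_j(w_j\phi_{j+1})-P_{j+1}\phi_{j+1}]>2\eta$. By (7),

$$\frac os\sum_i\big(w_j(z_{j,i})-w^*_{j,i}\big)\phi_{j+1}(z_{j,i})\ge\eta.$$

Clipping cannot increase the distance to $w^*_{j,i}$. Each update therefore decreases $\Psi$ by at least $2\cdot\frac\eta4\cdot\eta-4(\frac\eta4)^2=\frac{\eta^2}4$. By (6), the number of updates is at most $64\gamma_j^2/\eta^2\le c_j/4$. So the algorithm never halts early.

Every level ends with a null test, which gives $|P_j\phi_j-P_{j+1}\phi_{j+1}|\le4\eta$. Add these $J$ errors, the last error in (7), the output noise and the rounding. Each answer is then within $4J\eta+\eta+\eta+\eta/2\le\alpha$ of $Pq$. Each of the at most $4kJ$ steps takes $O(N)$ operations. ∎

## B Proofs of Results in Section 3

From now on $\delta\in(0,1/2)$ is a small parameter and

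$$B=\sqrt{8\ln(20/\delta^2)}\ge1.$$

Every copy of Algorithm 1 is run with failure probability $\delta$. Since $B^2=O(\log(1/\delta))$, each smallness condition on $\delta$ below is met by an inverse polynomial in the problem parameters. Thus $B=\widetilde O(1)$.

Call a vector $Z=(Z_i)_{i\in[n]}$ *tame* if $P\big(|Z|^3\mathbf 1\{|Z|>B\}\big)\le\delta$. A tame vector satisfies

$$P|Z-[Z]_B|\le\delta,\qquad PZ^2\le2B^2,\qquad P|Z|^3\le2B^3.\tag{8}$$

**Lemma 4.** *Suppose $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$ and all $i$. Then $\mathbb E\big[|Z_i|^3\mathbf 1\{|Z_i|>B\}\big]\le\delta^2$, and $Z$ is tame with probability at least $1-\delta$.*

*Proof.* With an independent standard normal $g$, we have $\mathbb Ee^{Z_i^2/4}=\mathbb Ee^{gZ_i/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2$. Also $|z|^3\le10e^{z^2/8}$ for all $z$, so $|z|^3\mathbf 1\{|z|>B\}\le10e^{-B^2/8}e^{z^2/4}$. This gives the first claim, and Markov's inequality gives the second. ∎

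The hypothesis holds for $Z_i=v_i^\top\theta$ with $\|v_i\|\le1$, when $\theta$ is standard Gaussian or uniform on $\{\pm1\}^d$. By Gaussian concentration, it also holds for any centered $1$-Lipschitz function of a standard Gaussian vector.

### B.1 Proof of Theorem 1

Choose $\delta$ with $4BG\sqrt\delta\le\epsilon/4$, and set

$$\sigma=\frac\epsilon{8B\tau},\qquad T=\Big\lceil\frac{64B^2\tau\Delta}{\epsilon^2}\Big\rceil,\qquad\alpha=\frac\epsilon{32B}.$$

Then $G\delta\le\alpha$.

*Smoothing.* Write $K_ru(x)=\mathbb Eu(x+r\theta)$ with $\theta\sim\mathcal N(0,I)$, and let $u=\operatorname{tr}\nabla^2f$. Both $\nabla f$ and $u$ are bounded, so Gaussian integration by parts gives $\frac d{dr}K_rf=rK_ru$. Hence $K_\sigma f-f=\int_0^\sigma rK_ru\,dr$. We have $|K_ru|\le\tau$, and $\nabla K_ru(x)=\mathbb E[u(x+r\theta)\theta]/r$ has norm at most $\tau/r$. Therefore

$$|K_\sigma f-f|\le\tau\sigma^2/2,\qquad\|\nabla K_\sigma f-\nabla f\|\le\tau\sigma.\tag{9}$$

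*Queries.* At step $t$ put

$$Z_i=\frac{f_i(x^t+\sigma\theta_t)-f_i(x^t-\sigma\theta_t)}{2\sigma G},\qquad D_t=G\,PZ.$$

Let $y_t$ be the answer to the query $i\mapsto G[Z_i]_B$ at accuracy $\alpha$. Given the past, each $Z_i$ and also $D_t/G$ is an odd $1$-Lipschitz function of $\theta_t$. So the conditional second moment of $D_t$ is at most $G^2$. By Lemma 1, Lemma 4 and (8), we have $|y_t-D_t|\le2\alpha$ outside an event $E_t$ of probability at most $2\delta$.

*Descent.* By (5),

$$f(x^{t+1})=\tfrac12\big[f(x^t+\sigma\theta_t)+f(x^t-\sigma\theta_t)\big]-\sigma\operatorname{sign}(y_t)D_t.$$

Outside $E_t$, a wrong sign requires $|D_t|\le2\alpha$. Hence $\operatorname{sign}(y_t)D_t\ge|D_t|-4\alpha-2|D_t|\mathbf 1_{E_t}$. Take expectations, apply (9) and the Cauchy–Schwarz inequality, and sum over $t$:

$$\frac1T\sum_{t<T}\mathbb E|D_t|\le\frac\Delta{T\sigma}+\frac{\tau\sigma}2+4\alpha+3G\sqrt\delta.\tag{10}$$

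*From differences to gradients.* Let $\mathbb E_t$ denote expectation over $\theta_t$ given the past. Then $\nabla K_\sigma f(x^t)=\mathbb E_t[D_t\theta_t]$. For a unit vector $v$, split according to whether $|v^\top\theta_t|\le B$. Cauchy–Schwarz and Lemma 4 give $\mathbb E_t[D_t\,v^\top\theta_t]\le B\,\mathbb E_t|D_t|+G\delta$. Together with (9) and (10), this yields

$$\mathbb E\|\nabla f(x^a)\|\le\frac{B\Delta}{T\sigma}+\frac{B\tau\sigma}2+4B\alpha+4BG\sqrt\delta+\tau\sigma\le\frac\epsilon8+\frac\epsilon{16}+\frac\epsilon8+\frac\epsilon4+\frac\epsilon8\le\epsilon.$$

The sample bound is (4) with $M=GB$ and $k=T$. ∎

### B.2 Proof of Theorem 2

*Vector queries.* Suppose $\|v_i\|\le R$ for all $i$, and we want $Pv$ to accuracy $e\le R$. Pad $d$ to a power of two and draw a fresh random Hadamard frame $\theta_1,\dots,\theta_d$. Let $y_j$ be the answer to the query $i\mapsto R[v_i^\top\theta_j/R]_B$ at accuracy $e/2$.

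Suppose the answers are accurate, the $d$ vectors $(v_i^\top\theta_j/R)_i$ are tame, and $R\delta\le e/2$. Then $|y_j-\theta_j^\top Pv|\le e$ for all $j$. By orthogonality, $\|\frac1d\sum_jy_j\theta_j-Pv\|\le e$. So by (4), $k$ adaptive vector queries require

$$\widetilde O\big(R^2/e^2+R\sqrt{kd}/e\big)\tag{11}$$

components.

*The algorithm.* Let $T=\lfloor8\ell\Delta/\epsilon^2\rfloor$, $H=\lceil\log_2(G/\epsilon)\rceil$ and $e=\epsilon/(4(H+1))$. The hypotheses give $2^H\le2G/\epsilon\le T$. Draw one extra independent index $i_0$. For $t=0,\dots,T$ form $g^t$ as follows.

- If $2^H$ divides $t$, estimate the mean of $\nabla f_i(x^t)-\nabla f_{i_0}(x^t)$ and add $\nabla f_{i_0}(x^t)$. Call this level $H$.
- Otherwise $t$ is an odd multiple of $2^m$ for some $m<H$. Estimate the mean of $\nabla f_i(x^t)-\nabla f_i(x^{t-2^m})$ and add $g^{t-2^m}$. Call this level $m$.

Each level has its own copy of Algorithm 1 and uses accuracy $e$. If $\|g^t\|\le3\epsilon/4$, output $x^t$. Otherwise set $x^{t+1}=x^t-\frac\epsilon{2\ell}\,g^t/\|g^t\|$.

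*Cost.* By smoothness for $m<H$, and by the bound $2G$ for $m=H$, the vectors at level $m$ have norm at most $R=2^{m+1}\epsilon$. That level receives at most $2T/2^m$ vector queries. By (11) it reads $\widetilde O(4^m+\sqrt{dT2^m})$ components. Summing over $m\le H$ gives the stated bound.

*Correctness.* For small enough $\delta$, a union bound shows that all vector estimates are accurate with probability at least $1-\beta$. Each $g^t$ telescopes into at most $H+1$ of them, so $\|g^t-\nabla f(x^t)\|\le\epsilon/4$. Any output is therefore $\epsilon$-stationary.

Any step taken decreases $f$ by at least $\frac\epsilon{2\ell}\cdot\frac\epsilon2-\frac\ell2(\frac\epsilon{2\ell})^2=\frac{\epsilon^2}{8\ell}$. Taking $T+1$ steps would contradict Assumption 1, so the algorithm produces an output. ∎

## C Proofs of Results in Section 4

Call a direction $\theta$ tame if $(a_i^\top\theta)_i$ is tame, and put $L=2\ell B^2$. Assumption 2 gives $f(x+v)\le f(x)+\nabla f(x)^\top v+\frac\ell2P(a^\top v)^2$. For a tame $\theta$ and any $y\in\mathbb R$, (8) then yields

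$$f(x-y\theta/L)\le f(x)-\frac{(\nabla f(x)^\top\theta)^2}{2L}+\frac{(y-\nabla f(x)^\top\theta)^2}{2L}.\tag{12}$$

Moreover, for tame $\theta$ the mean of $i\mapsto h_i'(a_i^\top x)[a_i^\top\theta]_B$ is within $G\delta$ of $\nabla f(x)^\top\theta$.

### C.1 Proof of Theorem 3

Take $T=\lceil8L\Delta/\epsilon^2\rceil$ and query accuracy $\epsilon/4$. Choose $\delta$ so that

$$G\delta\le\epsilon/4,\qquad G^2\big(B^2(T+1)\delta+\delta^2\big)\le\epsilon^2/4.$$

Write $D_t=\nabla f(x^t)^\top\theta_t$. The column chosen at step $t$ is independent of the frame and of the past. Hence $\mathbb ED_t^2=\mathbb E\|\nabla f(x^t)\|^2$.

Let $E$ be the event that all answers are accurate and all $\theta_t$ are tame. Each $\theta_t$ is marginally uniform on $\{\pm1\}^d$, so Lemmas 1 and 4 give $\Pr(E^c)\le(T+1)\delta$. On $E$ we have $|y_t-D_t|\le\epsilon/2$, and summing (12) gives

$$\frac1T\sum_{t<T}D_t^2\le\frac{2L\Delta}T+\frac{\epsilon^2}4\le\frac{\epsilon^2}2.$$

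In all cases $D_t^2\le G^2P(a^\top\theta_t)^2$. Splitting at level $B$ and applying Lemma 4, we get

$$\mathbb E[D_t^2\mathbf 1_{E^c}]\le G^2\big(B^2\Pr(E^c)+\delta^2\big)\le\epsilon^2/4.$$

Thus $\mathbb E\|\nabla f(x^a)\|^2\le\epsilon^2$. The sample bound is (4) with $M=GB$ and $k=T$.

For the running time, the fast Walsh–Hadamard transform computes the products of all sampled $a_i$ with all frame columns in time $\widetilde O(Nd)$. Store $x^t$ by its frame coefficients, and maintain the $N$ predictions $a_i^\top x^t$. Forming a query and updating the predictions then cost $O(N)$ per step. The estimator costs $\widetilde O(TN)$ in total, and one more transform recovers $x^a$. ∎

### C.2 Proof of Theorem 4

Put

$$\nu=\sqrt{\rho\epsilon}\le\ell,\qquad m=\Big\lceil\frac{8\ell B^2}\nu\Big\rceil,\qquad\zeta=\frac\nu{16\rho B^3},\qquad e=\frac{\zeta\nu}{48}=\frac\epsilon{768B^3}.$$

Use one copy of Algorithm 1 for first derivatives, with range $GB$ and accuracy $e/2$. Use another for second derivatives, with range $\ell B^2$ and accuracy $\nu/32$. Require $G\delta\le e/2$ and $2\ell\delta\le\nu/32$. At the current point $x$, write $g=\nabla f(x)$ and $A=\nabla^2f(x)$. One round proceeds as follows.

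1. Draw $\lceil\log_2(1/\delta)\rceil$ standard Gaussian directions. For each direction $\theta$, obtain an estimate $y$ of $g^\top\theta$ as in Algorithm 2. If some $|y|\ge3\epsilon/8$, move to $x-y\theta/L$ for that direction and end the round.
2. Draw a standard Gaussian matrix $\Theta=(\theta_1,\dots,\theta_m)$. Form a symmetric matrix $W$ from the answers to the queries $i\mapsto h_i''(a_i^\top x)[a_i^\top\theta_r]_B[a_i^\top\theta_{r'}]_B$, for $r\le r'$. If $\lambda_{\min}(W)>-3\nu m/16$, output $x$.
3. Otherwise let $c$ be a unit eigenvector for $\lambda_{\min}(W)$, and set $v=\Theta c/\sqrt m$. Let $y$ be the answer to $i\mapsto h_i'(a_i^\top x)\sum_rc_r[a_i^\top\theta_r]_B/\sqrt m$. This query is bounded by $GB$, since $\|c\|_1\le\sqrt m$. Move to $x-\zeta\operatorname{sign}(y)v$.

*Accuracy.* Suppose all answers are accurate and all drawn directions are tame. By (8), the answers $y$ in steps 1 and 3 are within $e$ of $g^\top\theta$ and $g^\top v$, respectively.

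For real $z,z'$ we have

$$|zz'-[z]_B[z']_B|\le z^2\mathbf 1\{|z|>B\}+z'^2\mathbf 1\{|z'|>B\}.$$

So each entry of $W$ is within $\nu/32+2\ell\delta\le\nu/16$ of the corresponding entry of $\Theta^\top A\Theta$. It follows that

$$\|W-\Theta^\top A\Theta\|_{\rm op}\le\nu m/16.\tag{13}$$

*Every move makes progress.* A move in step 1 has $|g^\top\theta|\ge\epsilon/4$ and error at most $\epsilon/8$. By (12), it decreases $f$ by at least $\epsilon^2/(50L)$.

In step 3, (13) gives $v^\top Av\le-\nu/8$. By the Cauchy–Schwarz and Jensen inequalities,

$$P|a^\top v|^3\le\frac1m\sum_rP|a^\top\theta_r|^3\le2B^3.$$

Also $-\operatorname{sign}(y)\,g^\top v\le e$. Taylor's theorem, applied to each $h_i$, bounds the change in $f$ by

$$\zeta e-\frac{\zeta^2\nu}{16}+\frac{\rho\zeta^3B^3}3=-\frac{\zeta^2\nu}{48}.$$

So there are at most $R_1=50L\Delta/\epsilon^2$ moves in step 1, and at most $R_2=48\Delta/(\zeta^2\nu)=\widetilde O(\Delta\sqrt\rho\,\epsilon^{-3/2})$ moves in step 3. The algorithm aborts if either count is exceeded.

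*A bad point is unlikely to be output.* If $\|g\|>\epsilon$, each direction in step 1 has $|g^\top\theta|\ge\epsilon/2$ with probability more than $1/2$. Except with probability $\delta$, some direction does, and an accurate answer then triggers a move.

Now suppose $Au=\lambda u$ with $\|u\|=1$ and $\lambda<-\nu$. Put $b=\Theta^\top u$ and $c_0=b/\|b\|$. Then $\Theta c_0=\|b\|u+\chi$, where $\chi=(I-uu^\top)\Theta c_0$. The matrix $(I-uu^\top)\Theta$ is independent of $b$, so $\chi\sim\mathcal N(0,I-uu^\top)$.

By Lemma 4, $\chi$ is tame except with probability $\delta$. By the chi-square tail bound, $\|b\|^2\ge m/2$ except with probability $e^{-m/16}\le\delta$. In the remaining case, since $u^\top A\chi=0$,

$$c_0^\top\Theta^\top A\Theta c_0=\lambda\|b\|^2+\chi^\top A\chi\le-\frac{\nu m}2+2\ell B^2\le-\frac{\nu m}4.$$

By (13), step 2 then does not output $x$.

The numbers of rounds and directions are polynomial in $B$ and the problem parameters. So for small enough $\delta$, all the failure events together have probability at most $\beta$.

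*Cost.* Since $\sqrt{\rho\epsilon}\le\ell$, the first estimator receives $\widetilde O(1+R_1+R_2)=\widetilde O(1+\ell\Delta/\epsilon^2)$ queries. By (4) it reads $\widetilde O((G^2+G\sqrt{\ell\Delta})/\epsilon^2)$ components. The second receives at most $(R_2+1)m^2$ queries and reads $\widetilde O\big((\ell/\nu)^2\sqrt{R_2+1}\big)$ components. Substituting $\nu=\sqrt{\rho\epsilon}$ gives the stated bound. ∎

### C.3 Proof of Theorem 5

Let $d=1$, $a_i\in\{\pm1\}$ and $h(u)=\frac{G^2}{4\ell}\ln(1+e^{4\ell u/G})$. Then $0<h'<G$ and $0<h''\le\ell$. Put $m=\lceil2\epsilon n/G\rceil$, so that $2\epsilon/G\le m/n\le3\epsilon/G\le1/8$.

In ensemble $\pm$, a uniformly random set of $n/2\pm m$ features equals $+1$, and the others equal $-1$. The two objectives satisfy

$$f_\pm'(x)=G\Big(\frac1{1+e^{-4\ell x/G}}-\frac12\pm\frac mn\Big),$$

$$f_\pm(0)-\inf f_\pm=\frac{G^2}{4\ell}\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12\pm\tfrac mn\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\le\frac{G^2m^2}{\ell n^2}\le\Delta.$$

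The two derivatives differ by at least $4\epsilon$ everywhere, so no point is $\epsilon$-stationary for both. The laws of a successful algorithm's observations in the two ensembles must therefore be at total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.

Assume $N\le n/8$. Suppose $t<N$ components have been read and $c$ of them were $+1$. Whichever new index is chosen, its feature is $+1$ with probability

$$p_\pm=\frac{n/2\pm m-c}{n-t}\in\Big[\frac14,\frac34\Big].$$

The divergence contributed by this read is at most

$$\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le28\Big(\frac mn\Big)^2\le\frac{252\epsilon^2}{G^2}.$$

By the chain rule, $252N\epsilon^2/G^2\ge2/9$. Hence $N\ge G^2/(1200\epsilon^2)$. ∎
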